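# The Memory Cost of Robustness in Single-Index Models: Sharp Breakdown Points for One-Pass Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory a one-pass algorithm needs to recover a Gaussian Single-Index Model from an adaptively corrupted stream. For a link of generative exponent $k$ and a polynomially weak signal of strength $\lambda$, we find the optimal breakdown point at every memory size $S$, up to logarithmic factors. With near-linear memory it is $\lambda d^{-k/4}$. It grows as $S^{1/4}$ when $k$ is odd, and it climbs a staircase with flat steps when $k$ is even. Matching the breakdown point of unrestricted algorithms takes $\tilde\Theta(d^{2\lceil k/2\rceil})$ bits, although the unknown is a single vector in $\mathbb R^d$. The lower bounds are unconditional and hold for streams of any length. For even $k$, smooth models and deterministic learners with near-linear memory, they extend to signals of inverse-polylogarithmic strength. The matching algorithm is deterministic and runs in polynomial time.

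## 1 Introduction

In a Gaussian Single-Index Model (SIM), the response depends on the covariates $X\sim\mathcal N(0,\mathbf I_d)$ through one hidden unit vector, typically as
$$Y=f(X^\top\beta^\star)+\zeta. \tag{1}$$
On clean data, memory is no obstacle. Online SGD recovers $\beta^\star$ while storing a single vector (Ben Arous et al., 2021). The difficulty of the link appears in the number of samples, which for efficient algorithms is governed by the *generative exponent* $k$ (Damian et al., 2024).

Das, Chatterjee and Batra (2026) studied (1) under strong adversarial contamination. For a broad class of links with $k\le2$, they show that the loss has a convex basin around $\beta^\star$ and that robust PCA reaches it. They observe that the martingale analysis of online SGD does not survive an adaptive adversary, and their algorithm instead stores a dataset of $\tilde\Theta(d^2)$ bits. This leaves open whether the adversary defeats only the analysis or every small-memory algorithm. Against an oblivious adversary, near-linear memory suffices for many robust estimation problems (Diakonikolas et al., 2022).

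**Question 1.** Given a link and a memory budget, what fraction of adaptive corruptions can a one-pass algorithm tolerate?

**Our Contributions:** We answer this question for every generative exponent when the signal is weak. The signal strength $\lambda$ is defined in Section 2. In (1), it is essentially the inverse of the noise level. Put $K=2\lceil k/2\rceil$. For $d\le S\le d^K$, let $j$ be the even integer with $d^{j-2}<S\le d^j$, and define
$$\Gamma_k(S)=\begin{cases}\big(S/d^{k+1}\big)^{1/4},&k\text{ odd},\\[2pt] \max\big\{d^{(j-2-k)/4},\ \sqrt S\,d^{-(k+j)/4}\big\},&k\text{ even}.\end{cases}\tag{2}$$

**Theorem 1.1 (Memory versus Robustness, Informal).** *Suppose $\lambda\le d^{-K}$. Up to logarithmic factors, the optimal breakdown point of one-pass algorithms with $S$ bits of memory is $\lambda\,\Gamma_k(S)$. Below this level, a polynomial-time algorithm recovers $\pm\beta^\star$. Above it, every algorithm attains only the $O(d^{-1/2})$ correlation of a random guess, however long the stream. For even $k$, smooth models and deterministic algorithms, the same holds whenever $\lambda\le c\,d/(S\log^2d)$.*

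The table gives the breakdown point relative to its value $\tilde\Theta(\lambda)$ for unrestricted memory.

| | $S=d$ | $S=d^2$ | $S=d^3$ | $S=d^4$ |
|---|---|---|---|---|
| $k=1$ (GeLU, Swish) | $d^{-1/4}$ | $1$ | $1$ | $1$ |
| $k=2$ (phase retrieval) | $d^{-1/2}$ | $1$ | $1$ | $1$ |
| $k=3$ | $d^{-3/4}$ | $d^{-1/2}$ | $d^{-1/4}$ | $1$ |
| $k=4$ ($z^2e^{-z^2}$) | $d^{-1}$ | $d^{-1/2}$ | $d^{-1/2}$ | $1$ |

Thus the generative exponent, known from lower bounds in restricted computational models, governs an unconditional resource bound. Memory $d^K$ is needed for full robustness. For $k=4$, increasing memory from $d^2$ to $d^3$ buys nothing.

Some weakness of the signal is necessary for a super-quadratic bound. A minimum-distance estimator needs only $\tilde O(d/\lambda^2)$ samples, and these fit in $\tilde O(d^2/\lambda^2)$ bits. We do not determine the breakdown point for signals of constant strength.

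### 1.1 Technical Overview

On an unbounded stream, making each sample nearly uninformative is not enough, because any leak can accumulate. The adversary must maintain an exact invariant. Ours is that the learner's state could have been produced from a list of independent candidates, one of which is $\beta^\star$, by someone who does not know which one.

**Contribution 1.** We show that this invariant can be maintained forever, in any estimation problem with a sufficiently weak signal (Theorem 3.1). The corruption rate is essentially $\sqrt S$ times the operator norm of the channel from the parameter to one sample.

In a SIM, that norm is dominated by spherical harmonics of low degree. The adversary can erase these first, at a separate price. An odd harmonic can be cancelled cheaply by a few distant outliers, and this is the source of the parity effect in (2).

**Contribution 2.** We balance the two prices and obtain the lower bound for all $k$ and $S$ (Theorem 4.1). A second argument, based on clipped likelihood ratios, handles much stronger signals when $k$ is even (Theorem 4.2).

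**Contribution 3.** We match the lower bound by filtering, in one pass, a submatrix of a partially traced Hermite tensor (Theorem 5.1).

#### 1.1.1 Related Work

Diakonikolas et al. (2022) initiated high-dimensional robust statistics in the streaming model. Their one-pass algorithms read i.i.d. samples from one fixed corrupted distribution. An adversary who sees the learner's state is the white-box adversary of Ajtai et al. (2022). Kaplan et al. (2021) separate adaptive from oblivious streaming for a purpose-built problem. Without a memory constraint, adaptive and oblivious statistical adversaries are essentially equivalent (Blanc and Valiant, 2024).

Memory–sample tradeoffs limit what can be learned from a stream of bounded length. See Raz (2017), Dudeja and Hsu (2022), who also work with weak signals, Garg et al. (2026), and arXiv:2612.42591. Our bounds do not weaken as the stream grows. We know of no earlier super-quadratic memory lower bound for robustly estimating a $d$-dimensional parameter.

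We borrow the following tools:

- The pinning argument of Montanari (2008) and Raghavendra and Tan (2012).
- The harmonic decomposition of SIMs (Joshi et al., 2025).
- Moment cancellation in the style of Diakonikolas et al. (2017).
- Truncation combined with a union bound over states (Raz, 2017).
- The use of concentration of measure for poisoning (Mahloujifar et al., 2019).
- Partial traces (Damian et al., 2024) and matrix-exponential outlier scores (Dong et al., 2019).

### 1.2 Organization of the paper

Section 2 gives the setup and tools. Section 3 constructs the general adversary, and Section 4 proves the lower bounds for SIMs. Section 5 gives the algorithm and applications, and Section 6 lists open problems. Two technical lemmas are proved in the appendix.

## 2 Preliminaries

**Notation.** We fix an integer $k\ge1$ and an arbitrarily large constant $A$. Constants $c,C>0$ depend only on $k$ and $A$, and $d$ is sufficiently large. We write $\pi$ for the uniform law on the unit sphere of $\mathbb R^d$, and $\pi_1$ for the law of one coordinate. For a signed measure, $\|\cdot\|_1$ is the total variation norm, so $d_{\rm TV}=\frac12\|\cdot\|_1$. The monic Hermite polynomials are $\mathrm{He}_i$. We abbreviate $\Gamma=\Gamma_k(S)$, and $j$ is always as in (2).

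**Problem Setup.**

**Definition 2.1 (The Model).** Draw $\beta^\star\sim\pi$. Clean samples $(X,Y)$ are i.i.d., with $X\sim\mathcal N(0,\mathbf I_d)$ and $Y$ depending on $X$ only through $Z=X^\top\beta^\star$. The known law of $(Z,Y)$ has density $1+\psi(z,y)$ with respect to the product of its marginals. The model has *exponent* $k$ and *strength* $\lambda\in[d^{-A},1/8]$ if
$$|\psi|\le\lambda,\qquad \mathbb E[\mathrm{He}_i(Z)\mid Y]=0\ \ (1\le i<k),\qquad \mathbb E\big|\mathbb E[\mathrm{He}_k(Z)\mid Y]\big|\ge\lambda/\log^Ad .$$
It is *smooth* if $\psi$ is twice continuously differentiable in its first argument, with both derivatives bounded by $\lambda$. We write $P_v$ for the law of a sample when $\beta^\star=v$.

The last displayed condition is used only by the algorithm. A public random rotation reduces a worst-case $\beta^\star$ to a uniform one.

**Definition 2.2 (One-Pass Learner).** An $S$-bit learner has states $s_0,\dots,s_n\in\{0,1\}^S$. It computes $s_i$ from $s_{i-1}$ and the $i$-th sample $z_i$ by an arbitrary randomized rule, which may depend on $i$. It computes a unit vector $\hat\beta$ from $s_n$.

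**Definition 2.3 (Strong Adversarial Contamination of a Stream).** The adversary knows $\beta^\star$ and the clean stream, and sees $s_{i-1}$ before delivering $z_i$. It may replace up to $\epsilon n$ samples arbitrarily. A learner *fails at level $\epsilon$* if some adversary forces $\langle\hat\beta,\beta^\star\rangle^2\le C/d$ with probability at least $0.9$.

An adversary can compute the states of a deterministic learner by itself. For such learners, Definition 2.3 is the usual strong contamination model, with the order of the samples preserved.

### 2.1 Tools

Let $g_J$ be the projection of $g\in L^2(\pi)$ onto the spherical harmonics of degree $J$, and let $N_J$ be the dimension of that space. Let $G_J$ be the Gegenbauer polynomial normalized by $G_J(1)=1$.

**Lemma 2.1 (Analysis on the Sphere).** *The following hold. See Dai and Xu (2013) for (a)–(c), Beckner (1992) for (d), and Aida and Stroock (1994) for the inequality in (e).*

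*(a) $N_J$ is nondecreasing, $G_J$ has the parity of $J$, and the functions $\sqrt{N_J}G_J$ are orthonormal in $L^2(\pi_1)$. For fixed $J$ and $d\to\infty$, we have $N_J\asymp d^J$, and $\sqrt{N_J}G_J(u/\sqrt d)\to \mathrm{He}_J(u)/\sqrt{J!}$ coefficientwise.*

*(b) The average of $g_J$ over $\{v:\langle v,\theta\rangle=t\}$ equals $G_J(t)g_J(\theta)$.*

*(c) $G_J(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^J$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.*

*(d) $\|g_J\|_p\le(p-1)^{J/2}\|g_J\|_2$ for $p\ge2$.*

*(e) For Lipschitz $g$, the spherical gradient satisfies $\|\nabla_{\mathbb S} g\|_2^2=\sum_JJ(J+d-2)\|g_J\|_2^2$. Moreover, $\|g-\mathbb Eg\|_p\le C\sqrt{p/d}\,\|\nabla_{\mathbb S}g\|_p$ for $p\ge2$.*

**Lemma 2.2 (Marton, 1986).** *Let $P$ be a product law on sequences of length $T$, and let $Q$ be any law on such sequences. They admit a coupling with expected Hamming distance at most $\sqrt{T\,\mathrm{KL}(Q\|P)/2}$.*

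## 3 Hiding the Parameter among Decoys

In this section, $\pi$ may be any prior and the samples may lie in any standard Borel space. Call a law of $(v,s)$ *$M$-hidden* if it is the law of $(v_1,s)$ for some tuple $(v_1,\dots,v_M,s)$ in which the $v_a$ are i.i.d. from $\pi$ and are exchangeable given $s$.

**Theorem 3.1 (Decoy Adversary).** *Let $v\sim\pi$, and let the clean samples have law $P_0+\nu_v$, where $P_0$ is a probability measure. Suppose that $\int\nu_v\,d\pi(v)=0$, and that $\nu_v\ge-P_0/M$ for an integer $M\ge\max\{S,4\}$. Put*
$$\varrho=\sup_{\|g\|_{L^2(\pi)}\le1}\Big\|\int g(v)\,\nu_v\,d\pi(v)\Big\|_1 .$$
*For every $S$-bit learner, there is a corruption strategy that alters each sample with probability at most*
$$\delta=\sqrt{6S}\,\varrho+7\sqrt S\,M^{-3/2}$$
*and keeps the law of $(v,s_i)$ $M$-hidden for every $i$. The strategy uses only $v$, the current state and the current clean sample.*

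The probability of alteration is averaged over $v$ and the state.

*Proof.* The initial state is independent of $v$, so the invariant holds at time $0$. Suppose it holds at time $i$, with witness $(v_1,\dots,v_M,s)$. We generate a sample from the witness alone, and show that it looks clean to someone who holds $s$ and a random member of the list.

**Pinning.** For $0\le r<M$, let $I_r$ be the mutual information $I(v_{r+1};s,v_1,\dots,v_r)$. Independence and the chain rule give
$$\sum_r I_r=I(s;v_1,\dots,v_M)\le S.$$
Exchangeability gives
$$I_{r+1}-I_r=I(v_{r+2};v_{r+1}\mid s,v_1,\dots,v_r)\ge0 .$$
Hence $I_{\lfloor M/2\rfloor}\le2S/M$. Since $\lfloor M/2\rfloor\ge M/3$, some $r<\lfloor M/2\rfloor$ has $I_{r+1}-I_r\le6S/M^2$. Fix this $r$ and write $\mathcal F=(s,v_1,\dots,v_r)$. Then
$$I(v_{r+1};\mathcal F)\le\frac{2S}M,\qquad I(v_{r+1};v_a\mid\mathcal F)\le\frac{6S}{M^2}\quad\text{for all }a\ge r+2. \tag{3}$$

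**Generating a Sample.** Conditionally on $\mathcal F$, couple $v_{r+1}$ maximally to a variable $u$ with law $\pi$, using fresh randomness. Then $u$ is independent of $\mathcal F$. By Pinsker's inequality and (3),
$$\Pr[u\ne v_{r+1}]\le\sqrt{S/M}.$$
The measure $Q_v=P_0+M\nu_v$ is a probability measure, and its average over $v\sim\pi$ is $P_0$. Draw $z\sim Q_u$.

**Comparing with a Clean Sample.** We examine the law of $z$ given $(v_a,s)$.

- If $a\le r$, it is exactly $P_0$, because $u$ is independent of $\mathcal F$.
- If $a=r+1$, its expected distance $d_{\rm TV}$ from $Q_{v_a}$ is at most $\Pr[u\neq v_{r+1}]\le\sqrt{S/M}$.
- If $a\ge r+2$, write the $\pi$-density of $u$ given $(\mathcal F,v_a)$ as $(1+\Delta)^2$, with $\Delta\ge-1$. Squared Hellinger distance is at most KL divergence. So data processing and (3) give
$$\mathbb E\|\Delta\|_2^2\le I(u;\mathcal F,v_a)=I(u;v_a\mid\mathcal F)\le6S/M^2 .$$
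The conditional law of $z$ is $P_0+M\int(2\Delta+\Delta^2)(u)\,\nu_u\,d\pi(u)$. Since $\|M\nu_u\|_1\le2$, its distance from $P_0$ is at most $M\varrho\|\Delta\|_2+\|\Delta\|_2^2$. This has expectation at most $\sqrt{6S}\varrho+6S/M^2$. Averaging out $v_1,\dots,v_r$ cannot increase the distance.

Now let $a$ be uniform on $\{1,\dots,M\}$. The pair $(v_a,s)$ has the same law for every $a$, and
$$\Big(1-\frac1M\Big)P_0+\frac1MQ_v=P_0+\nu_v.$$
Let $R_{v,s}$ be the law of $z$ given $(v_a,s)=(v,s)$. Averaging the three cases gives
$$\mathbb E\,d_{\rm TV}(R_{v,s},\,P_0+\nu_v)\le\sqrt{6S}\,\varrho+\frac{6S}{M^2}+\frac1M\sqrt{\frac SM}\le\delta,$$
where we used $S\le M$.

**The Strategy.** At time $i+1$, the adversary couples the clean sample maximally to a draw from $R_{v,s_i}$, and delivers that draw. This alters the sample with probability at most $\delta$.

The triple $(v,s_i,z_{i+1})$ now has *exactly* the law of $(v_a,s,z)$. Hence $(v,s_{i+1})$ has the law of $(v_a,s')$, where $s'$ is the learner's update of $s$ on input $z$. The index $a$ is independent of $(v_1,\dots,v_M,s')$. Permuting the list uniformly at random therefore gives a witness for time $i+1$. ∎

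## 4 Lower Bounds for One-Pass Recovery of SIMs

**Theorem 4.1 (Every Exponent).** *Consider the model in Definition 2.1, and let $d\le S\le d^K$. For every $n$, every $S$-bit learner fails at any level*
$$\epsilon\ge C\lambda\big(\Gamma_k(S)+\sqrt{\lambda S}\,\big).$$

By (2), $\Gamma_k(S)\ge\sqrt{S/d^K}$. So the first term dominates when $\lambda\le d^{-K}$.

**Theorem 4.2 (Even Exponents, Stronger Signals).** *Suppose also that $k$ is even, the model is smooth, and $\lambda S\le c\,d/\log^2d$. For every $n$, every deterministic $S$-bit learner fails at any level $\epsilon\ge\lambda\Gamma_k(S)\log^Cd$. The same holds for randomized learners whose seed is known to the adversary.*

### 4.1 Erasing the Low Harmonics

Write a sample as $(\theta,\xi)$, where $\theta=X/\|X\|$ and $\xi=(\|X\|,Y)$. Under $P_0=\int P_v\,d\pi(v)$, the direction $\theta$ is uniform and independent of $\xi$. The density of $P_v$ with respect to $P_0$ is $1+\psi^\xi(\langle\theta,v\rangle)$, where
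$$\psi^\xi(t)=\frac{\psi(\|X\|t,Y)-\bar\psi(\xi)}{1+\bar\psi(\xi)},\qquad \bar\psi(\xi)=\int\psi(\|X\|t,Y)\,d\pi_1(t).$$
Put $b_J(\xi)=\int\psi^\xi G_J\,d\pi_1$. Since $|\psi^\xi|\le4\lambda$, we have $|b_J|\le4\lambda/\sqrt{N_J}$ pointwise. On average the coefficients are much smaller. In this subsection, $\|\cdot\|$ is the $L^2(P_0)$ norm of a function of $\xi$.

**Lemma 4.1.** *For $J\ge1$, let $k'\in\{k,k+1\}$ have the parity of $J$. Then $\|b_J\|\le C\lambda\,d^{-k'/4}N_J^{-1/4}$.*

*Proof.* Let $\mathbb E_\otimes$ denote expectation with $X$ and $Y$ independent. Expanding $\psi$ in Hermite polynomials gives
$$\mathbb E_\otimes[\psi(X^\top v,Y)\,\psi(X^\top v',Y)]=\sum_{i\ge k}c_i^2\langle v,v'\rangle^i,\qquad\sum_i c_i^2\le\lambda^2.$$
Integrate against $g(v)g(v')$, where $g$ is a harmonic of degree $J$ and unit norm. Applying Lemma 2.1(b) on both sides gives
$$\mathbb E_\otimes[(1+\bar\psi)^2b_J^2]=\int\sum_{i\ge k}c_i^2t^i\,G_J(t)\,d\pi_1(t).$$
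The left side is at least $\|b_J\|^2/2$. On the right, only $i\ge k'$ contribute, by parity. Cauchy–Schwarz bounds the right side by
$$\lambda^2\Big(\int t^{2k'}d\pi_1\Big)^{1/2}N_J^{-1/2}\le C\lambda^2d^{-k'/2}N_J^{-1/2}.\qquad∎$$

Suppose that for each $\xi$ we have a signed measure $\nu^\xi$ on $[-1,1]$ of total mass zero. This defines a signed measure $\nu_v$ on samples: $\xi$ has its $P_0$-law, $\langle\theta,v\rangle$ is weighted by $\nu^\xi$, and the rest of $\theta$ is uniform. Put $\hat b_J(\xi)=\int G_J\,d\nu^\xi$. By Lemma 2.1(b), the measure $\int g(v)\nu_v\,d\pi(v)$ has $P_0$-density
$$\sum_{J\ge1}\hat b_J(\xi)\,g_J(\theta). \tag{4}$$
In particular, $\int\nu_v\,d\pi=0$ and $\varrho\le\sup_J\|\hat b_J\|$.

**Lemma 4.2.** *There is such a family with the following properties.*

1. *$\nu_v\ge-C\lambda P_0$.*
2. *$\|P_0+\nu_v-P_v\|_1\le C\lambda\Gamma$.*
3. *$\hat b_J=0$ for $J<j$, and $\|\hat b_J\|\le C\lambda\Gamma/\sqrt S$ for $J\ge j$.*
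4. *If $k$ is even, then $\nu^\xi=\varphi^\xi\pi_1$ with $|\varphi^\xi|\le C\lambda$. If also the model is smooth and $\|X\|\le2\sqrt d$, then $|(\varphi^\xi)'|\le C\lambda\sqrt d$ and $|(\varphi^\xi)''|\le C\lambda d$.*

*Proof.* We first find measures $\mu^\xi\ge-C\lambda\pi_1$ of total mass zero, with $\mathbb E\|\mu^\xi-\psi^\xi\pi_1\|_1\le C\lambda\Gamma$, whose coefficients $b'_J=\int G_J\,d\mu^\xi$ satisfy
$$\begin{aligned}&\sqrt{N_J}\,|b_J'|\le C\lambda\quad\text{and}\quad\sqrt{N_J}\,\|b'_J\|\le C\lambda\Gamma&&\text{for }J<j,\\&\|b'_J\|\le C\lambda\Gamma/\sqrt S&&\text{for }J\ge j.\end{aligned}\tag{5}$$

**Even $k$.** Take $\mu^\xi=\psi^\xi\pi_1$. For $J<j$ of either parity, Lemma 4.1 gives $\sqrt{N_J}\|b_J\|\le C\lambda d^{(j-2-k)/4}$. For $J\ge j$, it gives $\|b_J\|\le C\lambda d^{-(k+j)/4}$. This proves (5).

**Odd $k$.** Let $t_0=\min\{1,C_1(d^{j-2}/S)^{1/4}\}$ for a large constant $C_1$. Then $t_0\ge C_1/\sqrt d$, and
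$$\Gamma\asymp d^{(j-3-k)/4}/t_0,\qquad \Gamma/\sqrt S\asymp t_0\,d^{-(k+j-1)/4}. \tag{6}$$
Expanding the power in Lemma 2.1(c) gives $G_{j-1}(t_0)\ge t_0^{j-1}/2$. The complex number in that formula has squared modulus at most $\min\{1,t^2+\omega^2\}$. Hence
$$|G_J(\pm t_0)|\le C\,t_0^{\min\{J,j\}}\quad\text{for all }J.$$
We add an atom of outliers:
$$\mu^\xi=\psi^\xi\pi_1+\alpha\big(\delta_{-\operatorname{sgn}(b_{j-1})t_0}-\pi_1\big),\qquad\alpha=|b_{j-1}|/G_{j-1}(t_0).$$
Since $j-1$ is odd, $b'_{j-1}=0$. Pointwise, $\alpha\le C\lambda(\sqrt d\,t_0)^{1-j}$. This gives the lower bound on $\mu^\xi$ and the pointwise bound in (5).

Lemma 4.1 gives $\|\alpha\|\le C\lambda d^{-(k+j-1)/4}t_0^{1-j}$. By (6),
$$\|\alpha\|(\sqrt d\,t_0)^J\le C\lambda\Gamma\quad(0\le J\le j-2),\qquad\|\alpha\|\,t_0^j\le C\lambda\Gamma/\sqrt S .$$
These inequalities bound the mass of the atom and its contribution to (5).

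For the original coefficients, Lemma 4.1 gives $\sqrt{N_J}\|b_J\|\le C\lambda d^{(j-3-k)/4}$ when $J\le j-2$, and $\|b_J\|\le C\lambda d^{-(k+j+1)/4}$ when $J\ge j$. Since $d^{-1/2}\le t_0\le1$, (5) follows from (6).

**Removing What Remains.** Fix a nonzero smooth function $\chi\ge0$ supported on $[-1,1]$. Consider the Gram matrix of $(\sqrt{N_J}G_J)_{0\le J<j}$ under the measure $\chi(\sqrt d\,t)\,d\pi_1(t)$. By Lemma 2.1(a), it converges to a positive definite matrix. Inverting it yields functions $e_J$, each equal to $\chi(\sqrt d\,t)$ times a polynomial in $\sqrt d\,t$ with bounded coefficients, such that
$$\int e_J\sqrt{N_{J'}}\,G_{J'}\,d\pi_1=\mathbf 1\{J=J'\}\qquad(0\le J,J'<j).$$
They satisfy $|e_J|\le C$, $|e_J'|\le C\sqrt d$ and $|e''_J|\le Cd$. Set
$$\nu^\xi=\mu^\xi-\sum_{J=1}^{j-1}\sqrt{N_J}\,b_J'\,e_J\,\pi_1 .$$
This has mass zero, and its coefficients below degree $j$ vanish. By (5), the supremum over $t$ of the subtracted density is at most $C\lambda$ pointwise in $\xi$, and at most $C\lambda\Gamma$ in $L^2(P_0)$. So each coefficient of degree at least $j$ changes in norm by at most $C\lambda\Gamma d^{-j/2}\le C\lambda\Gamma/\sqrt S$. All four properties follow. ∎

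In both proofs below, it suffices to alter at most $\epsilon n/20$ samples in expectation and to force a small correlation with probability $0.95$. The adversary stops if its budget runs out, which by Markov's inequality has probability at most $0.05$.

**Proof of Theorem 4.1.** Let $M=\lfloor1/(C\lambda)\rfloor$, with $C$ from Lemma 4.2(1).

If $M<S$, then $\lambda S\ge c$. The adversary can afford to turn every sample into a draw from $P_0$, since $d_{\rm TV}(P_v,P_0)\le2\lambda$. The output is then independent of $\beta^\star$.

Otherwise $M\ge S\ge d$. The adversary first couples each clean sample to a draw from $P_0+\nu_{\beta^\star}$, and then applies Theorem 3.1 with $\varrho\le C\lambda\Gamma/\sqrt S$. Each sample is altered with probability at most $C\lambda(\Gamma+\sqrt{\lambda S})$. The law of $(\beta^\star,s_n)$ is $M$-hidden, so
$$\mathbb E\langle\hat\beta,\beta^\star\rangle^2=\mathbb E\,\frac1M\sum_{a}\langle\hat\beta,v_a\rangle^2\le\mathbb E\Big\|\frac1M\sum_av_av_a^\top\Big\|_{\rm op}\le\frac Cd .$$
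The last step is the standard covariance bound for $M\ge d$ independent uniform unit vectors. Markov's inequality finishes the proof. ∎

### 4.2 Stronger Signals

Assume the hypotheses of Theorem 4.2. With $\varphi^\xi$ from Lemma 4.2, put
$$\varphi_v(z)=\varphi^\xi(\langle\theta,v\rangle),\qquad P'_v=(1+\varphi_v)P_0,\qquad U_g(z)=\int g(v)\varphi_v(z)\,d\pi(v).$$
Note that $|\varphi_v|\le1/2$. The next lemma says that one sample rarely moves a spread-out belief about $v$. It is proved in Appendix A.

**Lemma 4.3.** *Fix a constant $C_2$. There is $V=\lambda^2\Gamma^2S^{-1}\log^Cd$ such that*
$$\mathbb E_{P_0}\exp(\gamma U_g)\le\exp(\gamma^2V)$$
*whenever $0\le g\le d^{C_2}$, $\int g\,d\pi\le2$ and $|\gamma|\le8S$.*

**Proof of Theorem 4.2.** By conditioning on the seed, we may assume that the learner is deterministic. Let $T=\lfloor1/(64SV)\rfloor$. We may assume $T\ge1$, since otherwise the stated level exceeds $1$. We also have $T\le(\lambda\Gamma)^{-2}\le d^{2A+k}$. Put $\delta=(dT)^{-3}$. The bound on $T$ lets us fix $C_2$ in advance so that $2/\delta\le d^{C_2}$.

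Consider a block of at most $T$ steps from any fixed starting state. Let $\mathbb E_0$ and $\Pr_0$ refer to samples from $P_0$, together with an independent $v\sim\pi$.

**Clipping the Likelihood Ratio.** Let $L_i(v,s)$ be the probability of $s_i=s$ under samples from $P'_v$, divided by its probability under samples from $P_0$. By the Markov property,
$$L_i=\mathbb E_0[L_{i-1}(1+\varphi_v(z_i))\mid v,s_i],$$
where each function with index $i$ is evaluated at $(v,s_i)$. Starting from $F_0=B_0=1$, define
$$\tilde F_i=\mathbb E_0[F_{i-1}(1+\varphi_v(z_i))\mid v,s_i],\qquad F_i=\min\{\tilde F_i,2\},$$
$$B_i=1+\mathbb E_0\Big[\sum_{l\le i}F_{l-1}\varphi_v(z_l)\ \Big|\ v,s_i\Big].$$
Then $0\le F_i\le L_i$, $\mathbb E_0B_i=1$ and $|B_i-1|\le T$. By the Markov property again, $R_i=B_i-F_i$ satisfies
$$R_i=\mathbb E_0[R_{i-1}\mid v,s_i]+(\tilde F_i-2)_+ .$$
Hence $R_i\ge0$ and $\tilde F_i\le B_i$. It follows that
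$$\mathbb E_0R_i\le\sum_{l\le i}\mathbb E_0(B_l-2)_+. \tag{7}$$

**Using the Memory Bound.** Fix $i$, a state $s$ and a sign. Suppose that the set $E=\{v:\pm(B_i(v,s)-1)>1/2\}$ has $\pi(E)\ge\delta$. Let $g=\mathbf 1_E/\pi(E)$ and
$$W=\pm\sum_{l\le i}U_{g\,F_{l-1}(\cdot,s_{l-1})}(z_l).$$
By the definition of $B_i$, we have $\mathbb E_0[W\mid s_i=s]\ge1/2$. Applying Lemma 4.3 conditionally at each step gives
$$\mathbb E_0e^{8SW}\le e^{64S^2VT}\le e^S.$$
Jensen's inequality then gives $\Pr_0[s_i=s]\le e^{-3S}$. There are only $2^S$ states, so
$$\Pr\nolimits_0[|B_i-1|>1/2]\le2\delta+2^{S+1}e^{-3S}\le3\delta.$$
Together with (7) and $L_i\ge B_i-R_i$, this gives
$$\mathbb E_0R_i\le3\delta T^2,\qquad\Pr\nolimits_0[L_i<1/4]\le15\,\delta T^2. \tag{8}$$

**The Adversary.** It first converts the samples from $P_v$ to $P'_v$, altering each with probability at most $C\lambda\Gamma$.

If $n<T$, nothing more is needed. Any event $\mathcal E$ determined by $(v,s_n)$ has probability
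$$\mathbb E_0[L_n\mathbf 1_{\mathcal E}]\le2\Pr\nolimits_0[\mathcal E]+\mathbb E_0[L_n-F_n]=2\Pr\nolimits_0[\mathcal E]+\mathbb E_0R_n .$$
The last term is $o(1)$ by (8), and under $\Pr_0$ the output is independent of $v$.

If $n\ge T$, split the stream into $\lceil n/T\rceil$ blocks of length at most $T$. For a block of length $i$, let $\tilde P_v$ be the law with density $1/L_i(v,s_i)$ with respect to $(P'_v)^{\otimes i}$. Under $\tilde P_v$, the state at the end of the block has exactly its law under $P_0$. So if every block is drawn from $\tilde P_v$, the state at each block boundary is independent of $v$.

Since $L_i\ge2^{-T}$, (8) gives, for each starting state,
$$\int\mathrm{KL}\big(\tilde P_v\,\|\,(P'_v)^{\otimes i}\big)\,d\pi(v)=\mathbb E_0[-\log L_i]\le\log4+15\delta T^3\le2 .$$
By Lemma 2.2, the adversary can realize $\tilde P_v$ with at most $\sqrt T$ alterations per block in expectation. The expected total is at most $2n/\sqrt T\le n\lambda\Gamma\log^Cd$. The final state is independent of $\beta^\star$, which proves the theorem. ∎

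## 5 Memory-Optimal Robust Recovery of SIMs

Let $h_0(Y)=\operatorname{sgn}\mathbb E[\mathrm{He}_k(Z)\mid Y]$ and $h=(h_0-\mathbb Eh_0)/2$. Then $|h|\le1$ and $\mathbb Eh=0$. The number $\lambda_0=\mathbb E[h(Y)\mathrm{He}_k(Z)]$ lies between $\lambda/(2\log^Ad)$ and $C\lambda$.

**Theorem 5.1 (One-Pass Algorithm for Robust Recovery).** *Consider the model in Definition 2.1. Let $d\le S\le d^K$ and $\epsilon\le\lambda\Gamma_k(S)/\log^Cd$. There is a deterministic learner with $O(S\log d)$ bits and $n=d^{O(1)}$ that, against every adversary, achieves*
$$\min_\pm\|\hat\beta\pm\beta^\star\|_2\le1/\log d$$
*with probability $1-o(1)$. It runs in polynomial time, given an oracle for $h$.*

This theorem needs no weak-signal assumption. We may take $\epsilon$ equal to its upper bound, so that $\epsilon\ge d^{-A-k}$. Below, $\Lambda$ denotes a power of $\log d$. It may change between occurrences, but it does not depend on the exponent $C$ in the theorem.

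### 5.1 A One-Pass Filter

Let $g=(g_1,g_2):\mathbb R^d\to\mathbb R^D$ be a polynomial map of degree at most $k$, where $D\le d^C$. Suppose that $\Sigma=\mathbb E[g(X)g(X)^\top]\preceq C\mathbf I$. The learner knows $\Sigma$, because $X$ is standard Gaussian. Let $w(x,y)$ be a weight with $|w|\le\Lambda$.

By Gaussian hypercontractivity, there is a threshold $1\le\tau\le\Lambda$ such that $\mathbb E(\langle u,g\rangle^2-\tau)_+\le\epsilon/2$ for all unit $u$. Put $R=4\tau D+\|\Sigma\|_{\rm op}$ and $\kappa=\epsilon/R^2$.

**Algorithm 1 (One-Pass Filter).**

*Input:* $N\ge R^2\log(D)/\epsilon^2$ consecutive batches of $m$ samples.

1. Set $H=0$ and $\hat{\mathbf M}=0$.
2. For each batch:
   - Set $W=e^{\kappa H}/\operatorname{Tr}e^{\kappa H}$.
   - Keep an arriving sample if $g^\top(W+\mathbf I/D)g\le4\tau$.
   - Add $\frac1m\sum_{\rm kept}gg^\top-\Sigma$ to $H$, and add $\frac1{Nm}\sum_{\rm kept}w\,g_1g_2^\top$ to $\hat{\mathbf M}$.
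3. Return $\hat{\mathbf M}$.

Only running sums are stored, and all increments are polynomially bounded. Rounding to $O(\log d)$ bits therefore adds negligible error, and the filter uses $O(D^2\log d)$ bits. The following guarantee is proved in Appendix B.

**Lemma 5.1.** *Fix polynomially many runs of Algorithm 1, each with polynomially many batches. If $m$ is a large enough polynomial in $d$, then the following holds with probability $1-o(1)$ over the clean stream. In every run, if a fraction $\epsilon'$ of the samples is corrupted, then*
$$\big\|\hat{\mathbf M}-\mathbb E[w\,g_1g_2^\top]\big\|_{\rm op}\le\Lambda(\epsilon'+\epsilon).$$

### 5.2 Choosing the Features

**Proof of Theorem 5.1.** Write $v=\beta^\star$. If $k$ is even and $S<d^{j-1}$, replace $S$ by $d^{j-2}$ and $j$ by $j-2$. This does not change $\Gamma$.

Put $a=j/2-1$ and $b=\lfloor\sqrt S/d^a\rfloor$, so that $b/d\asymp\sqrt{S/d^j}$. Partition the coordinates into $q=\lceil d/b\rceil$ blocks $B_1,\dots,B_q$ of size at most $b$, with $|B_1|=b$. With probability $1-o(1)$,
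$$\|v_{B_1}\|_2^2\ge\frac b{d\log d},\qquad\|v\|_\infty^2\le\frac{C\log d}d. \tag{9}$$

**The Signal.** Let $H_r(x)$ be the Hermite tensor of order $r$, whose leading part is $x^{\otimes r}$. Let $g_2$ consist of the entries of $H_{a+1}(x)$ with last index in $B_1$. Take $g_1=g_2$ if $k$ is even, and $g_1=H_a(x)$ if $k$ is odd. Then $D\le2\sqrt S$ and $\Sigma\preceq C\mathbf I$.

Choose the integer $i\ge0$ with $2i+\deg g_1+\deg g_2=k$. Let $w$ be
$$h(y)\Big(\frac{\|x\|^2-d}{\sqrt d}\Big)^i,$$
clipped at a level $\Lambda$ large enough to change $\mathbb E[wg_1g_2^\top]$ by at most $\epsilon$.

For a polynomial $F$ of degree at most $k$, let $F^{\rm top}$ be its homogeneous part of degree $k$. Then $\mathbb E[F(X)\mid Z]$ is a polynomial of degree at most $k$ whose $Z^k$ coefficient is $F^{\rm top}(v)$. Since $h(Y)$ is orthogonal to all lower powers of $Z$,
$$\mathbb E[h(Y)F(X)]=\lambda_0F^{\rm top}(v). \tag{10}$$
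So $\mathbb E[wg_1g_2^\top]$ is within $\epsilon$ of a rank-one matrix with right singular vector proportional to $v^{\otimes a}\otimes v_{B_1}$. The norm of that matrix is
$$\lambda_0\,d^{-(k-j)/4}\|v_{B_1}\|_2^2\quad(k\text{ even}),\qquad\lambda_0\,d^{-(k-j+1)/4}\|v_{B_1}\|_2\quad(k\text{ odd}).$$
By (2) and (9), this is within a factor $\Lambda$ of $\lambda\Gamma$ in both cases.

**The Case $a\ge1$.** Run Algorithm 1 once on the whole stream. By Lemma 5.1 and Wedin's theorem, the top right singular vector of $\hat{\mathbf M}$ is within $\Lambda\epsilon/(\lambda\Gamma)$ of $\pm v^{\otimes a}\otimes v_{B_1}/\|v_{B_1}\|_2$. Reshape it into a matrix whose $d$ rows are indexed by the first tensor index, and output the top left singular vector. The error is at most $\Lambda\epsilon/(\lambda\Gamma)$.

**The Case $a=0$.** One run now reveals only one block of $v$. If $k$ is even, spend half of the stream on the run above. It gives a unit vector $u$ with $|\langle u,v_{B_1}\rangle|\ge\|v_{B_1}\|_2/2$. If $k$ is odd, then $g_1=1$ and we put $u=1$.

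Split the other half into $q$ equal runs. In run $l$, keep $g_1$ and $w$, and take $g_2=x_{B_l}$. Let $\epsilon_l$ be the corrupted fraction in this run, so that $\sum_l\epsilon_l\le2q\epsilon$. By (10) and Lemma 5.1,
$$\|\hat{\mathbf M}_l^\top u-\mu\,v_{B_l}\|_2\le\Lambda(\epsilon_l+\epsilon).$$
Here $\mu$ does not depend on $l$, and $|\mu|/\sqrt q$ is within a factor $\Lambda$ of $\lambda\Gamma$.

The adversary may concentrate its budget on a few runs. We therefore project each estimate onto a centered ball of radius $\Lambda\lambda\Gamma$, which contains $\mu v_{B_l}$ by (9). The error in each block is then at most both $2\Lambda\lambda\Gamma$ and $\Lambda(\epsilon_l+\epsilon)$. So the concatenated estimate has squared distance from $\mu v$ at most
$$\sum_l\Lambda\lambda\Gamma(\epsilon_l+\epsilon)\le\Lambda q\lambda\Gamma\epsilon\le\mu^2\cdot\frac{\Lambda\epsilon}{\lambda\Gamma}.$$
Output its normalization.

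In both cases the error is at most $1/\log d$ when the exponent $C$ is large enough. The memory is $O((D^2+d)\log d)=O(S\log d)$. ∎

### 5.3 Applications

Every exponent occurs for binary responses with $\Pr[Y=\pm1\mid Z]=(1\pm\lambda f(Z))/2$, where $|f|\le1$ and $\mathbb Ef(Z)=0$. In that model $\psi=\lambda yf(z)$, and $k$ is the index of the first nonzero Hermite coefficient of $f$. For regression with heavy-tailed noise we obtain the following.

**Corollary 5.1.** *In model (1), let $\zeta=\sigma\zeta_0$, where $\zeta_0$ is an independent Student variable with five degrees of freedom and $\sigma\le d^{O(1)}$. Take $k=1$ for GeLU, Swish, Tanh, Probit and Logistic, $k=2$ for phase retrieval, and $k=4$ for $f(z)=z^2e^{-z^2}$.*

1. *If $\sigma\ge d^K\log^Cd$ and $Cd\log d\le S\le d^K$, the optimal breakdown point of $S$-bit learners is $\tilde\Theta(\Gamma_k(S)/\sigma)$.*
2. *For the two even links and deterministic learners, the condition on $\sigma$ can be weakened to $\sigma\ge(S/d)\log^Cd$. With near-linear memory and a large enough polylogarithmic $\sigma$, their breakdown points are $\tilde\Theta(d^{-1/2})$ and $\tilde\Theta(d^{-1})$ respectively.*

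*Proof.* Multiply each unbounded link by a smooth even cutoff at $|z|=C\sqrt{\log d}$. This affects a fraction of the samples that is negligible compared with $\Gamma/\sigma$. Now $f,f',f''$ are bounded by powers of $\log d$.

The logarithm of the Student density $p$ has bounded first and second derivatives. Hence $\psi$ and its first two derivatives are at most $\Lambda/\sigma$. Taylor expansion gives
$$\mathbb E\big|\mathbb E[\mathrm{He}_k(Z)\mid Y]\big|=\sigma^{-1}\,|\mathbb Ef(Z)\mathrm{He}_k(Z)|\int|p'|+O(\Lambda\sigma^{-2}).$$
The Hermite coefficient is bounded away from zero for each listed link. For $z^2e^{-z^2}$ it equals $-4/(9\sqrt3)$.

The lower conditional moments vanish by symmetry for phase retrieval. For $z^2e^{-z^2}$ they vanish because this link has generative exponent $4$ (Damian et al., 2024). Now apply Theorems 4.1, 4.2 and 5.1. ∎

## 6 Discussion and Future Work

For weak signals, the generative exponent and the memory size determine the breakdown point of one-pass recovery. In this regime, the difficulty that Das et al. (2026) noticed in the analysis of online SGD is real, and no change of update rule removes it.

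**Signals of Constant Strength.** Theorem 5.1 applies to such signals, but our lower bounds do not. Even a few stored samples then change the likelihood ratio substantially, and the clipping in Section 4.2 discards too much mass.

**Secret Randomness and Multiple Passes.** Our adversaries use the learner's state, and each sample is read once. Learners that keep a secret key, or that revisit a fixed corrupted dataset, are not covered.

**Efficient Adversaries.** The strategy in Theorem 3.1 is online but need not be efficient. It would be interesting to know whether polynomial-time adversaries force the same memory.

## References

- S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.
- M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. Woodruff and S. Zhou. The white-box adversarial data stream model. arXiv:2204.09136, 2022.
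- W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.
- G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.
- F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
- S. Das, S. Chatterjee and J. Batra. Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497, 2026.
- I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399, 2022.
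- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.
- R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.
- S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- N. Joshi, H. Koubbi, T. Misiakiewicz and N. Srebro. Learning single-index models via harmonic decomposition. 2025.
- H. Kaplan, Y. Mansour, K. Nissim and U. Stemmer. Separating adaptive streaming from oblivious streaming. arXiv:2101.10836, 2021.
- S. Mahloujifar, D. Diochnos and M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
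- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- *Memory-Sample Tradeoffs in High-Dimensional Statistics*. arXiv:2612.42591.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.

## A Omitted Proofs of Section 4

**Proof of Lemma 4.3.** Let $q=\log d$ and $q'=q/(q-1)$. The hypotheses on $g$ give $\|g\|_{q'}\le C$. By Hölder's inequality and Lemma 2.1(d),
$$\|g_J\|_2^2\le C(\log d)^J,\qquad\|g\|_2^2\le2d^{C_2},\qquad\sup_{\|u\|_2=1}\int g(v)\langle u,v\rangle^2d\pi\le\frac{C\log d}d. \tag{11}$$
By (4), $U=U_g$ equals $\sum_{J\ge j}\hat b_J(\xi)g_J(\theta)$. It has mean zero given $\xi$, and $|U|\le C\lambda$.

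**Variance.** Let $J_0$ be a large constant. For $J\le J_0$, use $\|\hat b_J\|\le C\lambda\Gamma/\sqrt S$. For $J>J_0$, use $|\hat b_J|\le C\lambda/\sqrt{N_{J_0}}$, which follows from $|\varphi^\xi|\le C\lambda$. With (11), this gives
$$\mathbb EU^2\le V_0:=\lambda^2\Gamma^2S^{-1}\log^Cd.$$

**Higher Moments.** Fix $\xi$ with $\|X\|\le2\sqrt d$, and view $U$ as a function of $\theta$. Applying Lemma 2.1(e) to $\theta\mapsto\varphi^\xi(\langle\theta,v\rangle)$ gives
$$\sum_JJ(J+d-2)N_J\hat b_J^2\le C\lambda^2d.$$
Therefore, by (11),
$$\|\nabla_{\mathbb S}U\|_2^2\le C\lambda^2d\,\max_{J\ge2}\frac{\|g_J\|_2^2}{N_J}\le\frac{C\lambda^2\log^2d}d .$$

On the unit ball, the Euclidean gradient and Hessian of $U$ are
$$\int g(v)\,(\varphi^\xi)'(\langle\theta,v\rangle)\,v\,d\pi\qquad\text{and}\qquad\int g(v)\,(\varphi^\xi)''(\langle\theta,v\rangle)\,vv^\top d\pi.$$
By Lemma 4.2(4) and (11), both have operator norm at most $C\lambda\log d$. So the length of $\nabla_{\mathbb S}U$ is a $C\lambda\log d$-Lipschitz function on the sphere. Apply Lemma 2.1(e) first to this function and then to $U$. For $p\ge2$ we get
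$$\|\nabla_{\mathbb S}U\|_p\le C\lambda\log d\,\sqrt{p/d},\qquad\|U\|_p\le Cp\lambda\log d/d .$$
The event $\|X\|>2\sqrt d$ has probability at most $e^{-cd}$. It contributes at most $C\lambda e^{-cd/p}\le Cp\lambda/d$ to $\|U\|_p$. So the bound on $\|U\|_p$ also holds under $P_0$ without conditioning.

**Conclusion.** Since $|\gamma|\le8S$ and $\lambda S\le c\,d/\log^2d$, the moment bound gives $\mathbb Ee^{q|\gamma U|}\le2$ when $c$ is small. By Hölder's inequality,
$$\mathbb E[U^2e^{|\gamma U|}]\le2\,(\mathbb EU^2)^{1-1/q}\,\|U\|_\infty^{2/q}\le CV_0,$$
because $\lambda^2/V_0\le d^C$. Finally, $e^x\le1+x+x^2e^{|x|}$ gives $\mathbb Ee^{\gamma U}\le1+C\gamma^2V_0$. ∎

## B Omitted Proofs of Section 5

**Proof of Lemma 5.1.** We first show that, with probability $1-o(1)$, the clean version of every batch has two properties.

1. The averages of $gg^\top$ and of $wg_1g_2^\top$ are within $\epsilon$ of their expectations in operator norm.
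2. For every unit $u$, the average of $(\langle u,g\rangle^2-\tau)_+$ is at most $\epsilon$.

The expected deviation in property 1 is at most $d^C/\sqrt m$, by a second-moment bound. Symmetrization and contraction give the same bound for the uniform deviation in property 2. The number of batches does not depend on $m$, so Markov's inequality and a union bound prove the claim. The rest of the argument is deterministic.

**Few Clean Samples Are Lost.** By convexity, property 2 also holds with $\langle u,g\rangle^2$ replaced by $g^\top W'g$, for any $W'\succeq0$ of trace one. Take $W'=(W+\mathbf I/D)/2$. It follows that the uncorrupted samples that are dropped form at most an $\epsilon$ fraction of each batch.

For a set $\mathcal A$ of samples, write $\Sigma_{\mathcal A}=\frac1{Nm}\sum_{\mathcal A}gg^\top$. Let $\mathcal L$ be the set of clean samples that were replaced or dropped. It has relative size at most $\epsilon'+\epsilon$. So property 2 gives
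$$\|\Sigma_{\mathcal L}\|_{\rm op}\le\tau(\epsilon'+\epsilon)+\epsilon .$$

**The Kept Outliers Have Small Second Moment.** Let $F$ be the increment of $H$ in one batch, so that $\|F\|_{\rm op}\le R$. The Golden–Thompson inequality gives
$$\operatorname{Tr}e^{\kappa(H+F)}\le\operatorname{Tr}e^{\kappa H}\cdot\exp\big(\kappa\operatorname{Tr}(WF)+\kappa^2R^2\big).$$
By property 1 and the filtering rule, the average of $\operatorname{Tr}(WF)$ over the batches is at most $\epsilon+4\tau\epsilon'$. Hence, at the end of the run,
$$\frac{\lambda_{\max}(H)}N\le\epsilon+4\tau\epsilon'+\kappa R^2+\frac{\log D}{\kappa N}\le3\epsilon+4\tau\epsilon' .$$
Let $\mathcal O$ be the set of corrupted samples that were kept. By property 1, $H/N$ is within $\epsilon$ of $\Sigma_{\mathcal O}-\Sigma_{\mathcal L}$. Therefore $\|\Sigma_{\mathcal O}\|_{\rm op}\le C\tau(\epsilon'+\epsilon)$.

**The Error.** The output differs from the clean average of $wg_1g_2^\top$ by the sums over $\mathcal O$ and $\mathcal L$. For either set $\mathcal A$, Cauchy–Schwarz gives
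$$\Big\|\frac1{Nm}\sum_{\mathcal A}w\,g_1g_2^\top\Big\|_{\rm op}\le\|w\|_\infty\|\Sigma_{\mathcal A}\|_{\rm op}\le\Lambda(\epsilon'+\epsilon).$$
Together with property 1, this proves the lemma. ∎
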